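# Competitive Control with Unknown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the price of not knowing the memory matrices in competitive control. The system has $d$ inputs, memory length $p$ and adversarial input disturbances, and the controller knows only a bound $\alpha$ on the total norm of the memory matrices. When the matrices are known, a competitive ratio of $O(\alpha^4)$ is achievable for all $d$ and $p$. When they are unknown, we show that the optimal ratio is $\alpha^{\Theta(d\,\kappa(\min\{p,\alpha\}))}$, where $\kappa(x)=\ln x/\ln\ln x$, provided $p$ and $\alpha$ exceed a fixed polynomial in $d$. If $\alpha$ is superpolynomial in $p$ and $p$ is superpolynomial in $d$, the exponent is $(2+o(1))\,d\,\kappa(p)$. The upper bounds are deterministic and need no bound on the disturbances. The lower bound holds for randomized controllers.

## 1 Introduction

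Shi, Lin, Chung, Yue and Wierman [1] introduced online optimization with structured memory and used it to design a competitive policy for *Input-Disturbed Squared Regulators* (IDSRs). Such a system is equivalent to the recurrence
$$z_t=\sum_{k=1}^p C_kz_{t-k}+u_t+w_t,\qquad z_t,u_t,w_t\in\mathbb R^d,\tag{1}$$
with control $u_t$ and disturbance $w_t$. Their competitive ratio depends on the memory matrices only through $\alpha=\sum_k\|C_k\|$, and they point out that $p$ is absent from it. Their policy, however, uses the matrices themselves. We ask whether the memory length remains free when the controller is told only $\alpha$.

Prior work on unknown linear systems suggests that it should be very expensive. The identification method of Chen and Hazan [2] enlarges its inputs geometrically until the system is learned, which for (1) means inputs of size $\alpha^{\Omega(dp)}$. For fully actuated systems, a cost exponential in the state dimension is necessary [2], and an $\ell_2$-gain with exponent linear in that dimension is achievable [3]. The state dimension of (1) is $dp$. These results leave open whether the exponent of $\alpha$ is linear in $p$, independent of $p$, or in between.

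**Main contributions.** We show that it is in between, and we find its order. First, we give a controller whose exponent is $(2+o(1))\,d\ln p/\ln\ln p$. Second, we show that the dependence on $p$ stops once $p$ exceeds a polynomial in $\alpha$ and $d$: one controller has a ratio quasi-polynomial in $\alpha$ for all memory lengths. Third, we prove a lower bound that matches the first result in its leading constant and the second up to a constant factor in the exponent.

## 2 Background and model

We review earlier guarantees and then state the model. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the $\ell_2$ norm of a sequence.

### 2.1 Competitive and adaptive control

**Known dynamics.** For bounded cost weights, the policy of [1] is $O(\alpha^4)$-competitive without any estimate of the disturbance. For time-invariant quadratic costs, Goel and Hassibi [4] and Sabag, Lale and Hassibi [5] obtain controllers with the optimal ratio.

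**Unknown dynamics.** Here the usual criterion is the $\ell_2$-gain from disturbances to states. Cusumano and Poolla [6] show that a finite gain is achievable in great generality, with a bound that is doubly exponential in the dimension according to the analysis in [3]. Chen, Ghai, Hazan and Megretski [3] achieve gain $(\alpha n)^{O(n)}$ for fully actuated systems of dimension $n$ and norm at most $\alpha$. They relate the gain to the competitive ratio and leave under-actuated systems open. Sharper results are known for scalar systems [7, 8]. The papers [2, 3] also learn the input matrix, whereas it is known in the IDSR model.

### 2.2 IDSRs with unknown memory

An IDSR has dynamics $x_{t+1}=Ax_t+B(u_t+w_t)$ with $x_0=0$. The pair $(A,B)$ is in controllable canonical form with block sizes $p_1,\dots,p_d\le p$. Let $z_t$ collect the $d$ actuated coordinates of $x_{t+1}$. Then (1) holds with $z_t=0$ for $t<0$, and the $C_k$ consist of the free entries of $A$ [1, Section 4.2]. We assume that these entries are unknown, and that
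$$\textstyle\sum_k\|C_k\|\le\alpha$$
for a known $\alpha\ge1$. In each round $t=0,\dots,T-1$:

1. The controller picks $u_t$, with no information about $w_t$.
2. The system moves, and the controller observes $x_{t+1}$.
3. The controller pays $\frac12q_{t+1}\|x_{t+1}\|^2+\frac12\|u_t\|^2$, where $q_{t+1}>0$.

As in [1], let $q_{\min}$ and $q_{\max}$ be the extreme values of $\sum_{j=1}^{p_i}q_{t+j}$ over $i$ and $0\le t<T$, with $q_t=0$ for $t>T$. Then
$$q_{\min}\|z\|^2\le\textstyle\sum_tq_t\|x_t\|^2\le q_{\max}\|z\|^2.$$
The offline optimum knows the matrices and the disturbances. As in [3], it suffices to study the gain.

**Lemma 1.** *If a controller always satisfies $\|z\|\le\gamma\|w\|$, where $\gamma\geq 1$, then its competitive ratio is at most*
$$\big(q_{\max}+(2+\alpha)^2\big)\Big(1+\frac{(1+\alpha)^2}{q_{\min}}\Big)\gamma^2 .$$
*Conversely, $\mathrm{cost}(ALG)/\mathrm{cost}(OPT)\ge q_{\min}\|z\|^2/\|w\|^2$ on every instance with $w\ne0$.*

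The proof is in Appendix A. We write $\mathrm{CR}^*(d,p,\alpha)$ for the infimum, over possibly randomized controllers, of the worst-case value of $\mathbb E\,\mathrm{cost}(ALG)/\mathrm{cost}(OPT)$. The worst case is over all horizons and all instances with $1\le q_{\min}\le q_{\max}\le2$. Other ranges of weights change our bounds only through the factors in Lemma 1.

## 3 Algorithms for unknown memory

Our controller learns the first $m$ matrices and then regulates the system. The difficulty is that learning takes on the order of $dm$ rounds, and an unregulated state can grow by a factor $\alpha$ in each. We use two ideas to slow this growth.

The first is to keep the trajectory factorized. Write $Z=\sum_tz_t\zeta^t$, and suppose the trajectory so far agrees with a product $bf$, where $b$ is a vector polynomial and $f$ is a scalar polynomial with $f(0)=1$. The observations $y_t=z_t-u_t$ satisfy $Y=CZ+W$. Scalar filters commute with $C$, so
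$$Y/f=Cb+W/f .$$
We can therefore predict $y_t$ with an error of about $\alpha$ times the size of $b$, although $Z$ may be much larger than $b$. Prediction by scalar polynomial filters is an established device (see, e.g., [9]). Here the controller *steers* the trajectory so that a good filter continues to exist. It absorbs almost all of each prediction error into $f$, leaving $b$ nearly unchanged.

The second idea is to switch factorizations rarely. The coefficients of $1/f$ grow, so a factorization eventually amplifies the disturbance too much. Each switch multiplies the size of $b$ by about $\alpha^d$. If we start a factor $\alpha^{O(d\Lambda)}$ above the disturbance, a factorization adopted at time $t$ lasts until time $\Lambda t$. The total exponent is then $d(\ln m/\ln\Lambda+O(\Lambda))$, and optimizing $\Lambda$ gives $d\,\kappa(m)$.

The parameters are integers $m\ge1$ and $\Lambda\ge8$, and a real $\beta$. Let $J$ be the least positive integer with $\Lambda^J\ge m$, and let $N=4d\Lambda^{J+1}\le4d\Lambda^2m$.

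> **Algorithm 1: Factorized Probing** (specified in full in Appendices B and C)
>
> Play $u_t=0$ until the state is nonzero. Then run an *epoch*:
>
> 1. Set the scale $S$ to the $\ell_2$ norm of all $z_t$ observed so far.
> 2. For $2d$ rounds, play geometrically growing coordinate vectors.
> 3. In stages $j=0,\dots,J$, maintain the $j$th factorization and plant the pulses needed by later ones.
> 4. Estimate $C_1,\dots,C_m$ by a convex program.
> 5. Regulate the system.
>
> If a consistency test fails, raise an *alarm* and start a new epoch in the next round.

The growing inputs in step 2 follow [2], and the restarts follow [3].

### 3.1 Case 1: short memory ($m=p$)

When all $p$ matrices are estimated, step 5 simply cancels the estimated dynamics.

**Theorem 1.** *Let $m=p$ and $\beta=N^6\alpha$. For every horizon and every disturbance sequence, Algorithm 1 satisfies*
$$\|z\|\le\beta^{\,d(J+44\Lambda)}\|w\|.\tag{2}$$

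The proof is in Appendix C. Taking $\Lambda=\max\{8,\lceil\ln m/(\ln\ln m)^2\rceil\}$ gives
$$J+44\Lambda=(1+o(1))\,\kappa(m)\qquad(m\to\infty).\tag{3}$$
For a single-input system of order $p$, the exponent of $\alpha$ is thus sublogarithmic in $p$.

### 3.2 Case 2: arbitrarily long memory

A long memory need not be learned in advance. Once the first $m$ matrices are known, the controller can make the state follow a prescribed signal for $m$ rounds. We use a sign sequence with small autocorrelations. This signal passes through each remaining matrix before any later error does, so its echo gives an early estimate of that matrix. Its energy is also spread over many rounds, so an online learner can keep the uncancelled part of the echo small compared with the signal.

**Theorem 2.** *Let $m=m_*:=\lceil200\alpha^2d^3\rceil^{16}$ and $\beta=N^6\alpha^2$. With the second regulator of Appendix C, Algorithm 1 satisfies (2) for every $p$, without using $p$. In particular, it achieves gain $(2\alpha d)^{O(d\,\kappa(m_*))}$.*

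The proof is in Appendix C. The regulator combines random Toeplitz probing [10], soft thresholding [11] and the $p$-norm LMS algorithm [12].

## 4 The optimal competitive ratio

### 4.1 A lower bound

**Theorem 3.** *There is a function $\epsilon(m)\to0$ such that, for all $d,p,\alpha$ and all integers $m\ge3$ with $d^2\le m\le\min\{p,\alpha^{1/20}\}$,*
$$\ln\mathrm{CR}^*(d,p,\alpha)\ \ge\ (2-\epsilon(m))\,d\,\frac{\ln(m/d)}{\ln\ln m}\,\ln\frac{\alpha}{m^{10}} .$$

The proof is in Appendix D. As in [2], we draw Gaussian matrices. The uncertainty in the next observation is then exactly proportional to the residual of the best scalar filter. We bound the volume of the trajectories for which this residual grows slowly, and show that no controller can stay among them. The residual must gain a factor of about $\alpha^d$ whenever time is multiplied by about $\ln m$. The argument is in the spirit of entropy proofs of Bode-type limitations [13], and its coordinates come from the Schur algorithm [14].

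### 4.2 Matching bounds

**Theorem 4 (Main result).**

*(i) There is an absolute constant $c_0$ such that, whenever $\min\{p,\alpha\}\ge(2d)^{c_0}$,*
$$\ln\mathrm{CR}^*(d,p,\alpha)=\Theta\big(d\,\kappa(\min\{p,\alpha\})\,\ln\alpha\big),$$
*with absolute implied constants.*

*(ii) If $p\to\infty$, $\ln d=o(\ln p)$ and $\ln p=o(\ln\alpha)$, then*
$$\ln\mathrm{CR}^*(d,p,\alpha)=(2+o(1))\,d\,\frac{\ln p}{\ln\ln p}\,\ln\alpha .$$

*Proof.* For the lower bound in (i), apply Theorem 3 with $m=\lfloor\min\{p,\alpha^{1/20}\}\rfloor$. For the upper bound, combine Lemma 1 and (3) with Theorem 1 if $p\le m_*$, and with Theorem 2 otherwise. In both cases $\ln\beta=O(\ln\alpha)$ and $\ln m=\Theta(\ln\min\{p,\alpha\})$. For (ii), take $m=p$ in Theorems 1 and 3, and note that $\ln\beta=(1+o(1))\ln\alpha$. ∎

The observation of [1] therefore survives in a weaker form. The optimal ratio is still bounded independently of $p$, but the bound is necessarily superpolynomial in $\alpha$.

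## 5 Concluding remarks

Several questions remain. We have not found the leading constant when $p$ is polynomial in $\alpha$ or larger, and our lower bound does not cover the case where $d$ is large compared with $p$ or $\alpha$. We assume that the system is presented in canonical form, since the transformation to that form depends on the unknown dynamics. Finally, our constants are large, and it would be useful to know whether a simpler controller attains the same exponent.

## Broader impact

These results describe worst-case limits of adaptive control. Algorithm 1 deliberately injects very large inputs and is not intended for use on physical systems.

# Appendices

## A Preliminaries

We identify a sequence $X_0,X_1,\dots$ with the formal series $\sum_tX_t\zeta^t$, and write $[X]_{\le t}$ for its truncation to degree $t$. Put $C=\sum_{k\ge1}C_k\zeta^k$, with $C_k=0$ for $k>p$.

The symbol $|\cdot|$ denotes the $\ell_1$ norm of a vector and the induced norm of a matrix. For a series, $|X|=\sum_t|X_t|$. Set $\bar\alpha=\sqrt d\,\alpha$, so that $\sum_k|C_k|\le\bar\alpha$. For scalar $f$ we use
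$$|fX|\le|f||X|,\qquad\|fX\|\le|f|\,\|X\|,\qquad\|CX\|\le\alpha\|X\|,\qquad|(CX)_t|\le\bar\alpha\max_{i<t}|X_i| .$$

*Proof of Lemma 1.* By (1), $\|u\|\le(1+\alpha)\|z\|+\|w\|\le(2+\alpha)\gamma\|w\|$. Hence
$$2\,\mathrm{cost}(ALG)\le(q_{\max}+(2+\alpha)^2)\gamma^2\|w\|^2.$$
The offline trajectory satisfies $\|w\|\le(1+\alpha)\|z^*\|+\|u^*\|$, so Cauchy–Schwarz gives
$$\|w\|^2\le2\big(1+(1+\alpha)^2/q_{\min}\big)\mathrm{cost}(OPT).$$
For the converse, the offline choice $u=-w$ costs $\frac12\|w\|^2$. ∎

## B The identification routine

We assume $\beta\ge N^6\alpha$, and note that $N\ge32dm$ and $N\ge32\cdot8^J$. For an epoch with scale $S$, define
$$\Gamma=\beta^d,\qquad\Phi=\Gamma^{20\Lambda},\qquad\delta=N^3\alpha/\beta\le N^{-3},$$
$$n_0=2d-1,\quad H_0=\Phi\Gamma^3S,\qquad n_j=4d\Lambda^{j-1},\quad H_j=\Gamma^{j+2}H_0\quad(j\ge1).$$
Thus $n_{J+2}=N$.

Number the rounds of the epoch from $0$. Let $Z$ and $Y$ be the series of $z_t$ and $y_t=z_t-u_t$ for $t\ge0$. States from before the epoch are absorbed into the disturbance $v_t=w_t+\sum_{k>t}C_kz_{t-k}$. Then
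$$Y=CZ+V,\qquad|v_t|\le\bar v:=\sqrt d\,(\|w\|+\alpha S),$$
where $\|w\|$ is taken over the whole horizon.

A *staircase* is a Laurent polynomial
$$P=\sum_{i=0}^{d-1}(\beta\zeta)^{-i}\pi_i\qquad\text{with}\qquad|\pi_i-\mathbf e_{d-i}|\le\tfrac14,$$
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The $\pi_i$ form a basis, and $x=\sum_i\theta_i\pi_i$ implies $\sum_i|\theta_i|\le\frac43|x|$.

### B.1 Specification

**Opening.** This part has *level* $H_0$. Let $G=H_0\beta^{1-2d}$. For $0\le t<2d$, play $u_t=G\beta^t\mathbf e_{1+(t\bmod d)}$, and raise an alarm if $|y_t|>G\beta^t/8$. If there is no alarm, then $|[Z]_{\le n_0}|\le2H_0$, and
$$[Z]_{\le d-1}=(H_0/\Gamma)\zeta^{d-1}P^\circ$$
for a staircase $P^\circ$.

**A stage.** A stage has a level $H$, an initial pair of polynomials $(b,f)=(b^0,f^0)$, and a *reference* $(n,H',P')$, where $P'$ is a staircase with vectors $\pi_i$. In round $t$:

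1. Let $a=1/f$, and play $u_t=(bf)_t+\sum_{i=1}^ta_iy_{t-i}$.
2. Observe $\varepsilon_t=z_t-(bf)_t$. Raise an alarm if $|\varepsilon_t|>\bar\alpha\,|[b]_{\le t-1}|+H$.
3. Otherwise write $\varepsilon_t=\sum_i\theta_i\pi_i$, put $Q=[Z]_{\le n}$, and add to $f$ and $b$ the increments
$$\Delta f=\frac{\zeta^{t-n}}{H'}\sum_{i=0}^{d-1}\theta_i(\beta\zeta)^i,\qquad\Delta b=\varepsilon_t\zeta^t-[Q\,\Delta f]_{\le t}.$$

**Stage $0$** covers rounds $2d,\dots,n_2$. It has level $H_0$, reference $(d-1,H_0/\Gamma,P^\circ)$, and
$$b^0=[Z]_{\le n_0},\qquad f^0=1+\Gamma^3\zeta^{n_1-n_0}+\Gamma^4\zeta^{n_2-n_0}.$$
At its end, define $P$ by letting $H_0\zeta^{n_0}P$ be the part of $b$ in degrees $d,\dots,2d-1$.

**Stage $j$**, for $1\le j\le J$, covers rounds $n_{j+1}+1,\dots,n_{j+2}$. It has level $H_j$ and reference $(n_j,H_j,P)$. Writing $Q_i=[Z]_{\le n_i}$ for $i\ge1$, we take
$$b^0=Q_{j+1}-\Gamma\zeta^{n_{j+1}-n_j}Q_j,\qquad f^0=1+\Gamma\zeta^{n_{j+1}-n_j}+\Gamma^2\zeta^{n_{j+2}-n_j}.$$
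In stage $J$ we also add to $b^0$ the test pulses $\sum_{i=1}^dK_i\mathbf e_i\zeta^{\tau_i}$, where $K_i=\beta^iH_J$ and $\tau_i=n_{J+1}+im$. Note that $\tau_d+m\le N$.

**Estimate.** Let $\hat C=\sum_{k\ge1}\hat C_k\zeta^k$ minimize $\max_{0\le t\le N}|y_t-(\hat CZ)_t|$ subject to $\sum_k\|\hat C_k\|\le\alpha$. Its degree is restricted to at most $p$ in Case 1 and at most $N$ in Case 2.

### B.2 Analysis

The first lemma shows that a stage preserves its factorization and hardly changes $b$.

**Lemma 2.** *Suppose a stage starts in a round $t_0>2n$, and that*
$$Z\equiv b^0f^0\pmod{\zeta^{t_0}},\qquad f^0\equiv1\pmod{\zeta^{n+1}},\qquad|Q-H'\zeta^nP'|\le NH'/\Gamma .$$
*Let $L_t=\max\{H,|[b^0]_{\le t-1}|\}$. In every round $t$ that the stage reaches, the pair held before the update satisfies*
$$\varepsilon_t=(Cb)_t+(aV)_t.\tag{4}$$
*If this round raises no alarm, then $|\varepsilon_t|\le3\bar\alpha L_t$, and after the update*
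$$Z\equiv bf\pmod{\zeta^{t+1}},\qquad|b-b^0|\le\delta L_t,\qquad|f-f^0|\le\delta\Gamma L_t/H'.$$

*Proof.* We use induction on $t$. Before round $t$ we have $aZ\equiv b\pmod{\zeta^t}$. The choice of $u_t$ gives $\varepsilon_t=(aY)_t$. Since $C$ has no constant term, this is (4).

Both increments are divisible by $\zeta^{t-n}$, and $t-n\ge n+1$. Thus $f\equiv1$ and $b\equiv Q$ modulo $\zeta^{n+1}$ throughout the stage. It follows that, modulo $\zeta^{t+1}$,
$$(b+\Delta b)(f+\Delta f)\equiv bf+\Delta b+Q\,\Delta f\equiv bf+\varepsilon_t\zeta^t\equiv Z .$$

By induction $|[b]_{\le t-1}|\le2L_t$, so passing the test implies $|\varepsilon_t|\le3\bar\alpha L_t$. Also $|\Delta f|\le\frac43|\varepsilon_t|\,\Gamma/(\beta H')$.

Put $R=Q-H'\zeta^nP'$. We have
$$H'\zeta^nP'\Delta f=\zeta^t\sum_{i,k}\theta_i(\beta\zeta)^{i-k}\pi_k .$$
The terms with $k=i$ sum to $\varepsilon_t\zeta^t$, and those with $k<i$ have degree above $t$. Therefore
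$$\Delta b=-\zeta^t\sum_{k>i}\theta_i(\beta\zeta)^{i-k}\pi_k-[R\,\Delta f]_{\le t},\tag{5}$$
and so
$$|\Delta b|\le\frac43|\varepsilon_t|\Big(\frac{5}{4(\beta-1)}+\frac N\beta\Big)\le\frac{2N|\varepsilon_t|}\beta.$$
Summing the increments over at most $N$ rounds gives the two bounds, because $L_t$ is nondecreasing and $6\sqrt d\le N$. ∎

The next lemma shows that each stage prepares the later ones. It makes no assumption on the size of the disturbance.

**Lemma 3.** *Every stage that is reached satisfies the hypotheses of Lemma 2. Every pair held during a stage of level $H$ satisfies*
$$|b|\le4\Gamma H,\qquad|f-1|\le\Gamma^5/2,\qquad|[1/f]_{\le t}|\le\Phi\tag{6}$$
*for all rounds $t$ of that stage.*

*Proof.* **Stage $0$.** The hypotheses hold with $R=0$ and $L_t\le2H_0$. Hence $|b|\le3H_0$ and $|f-f^0|\le2\delta\Gamma^2$.

By (5), round $t$ changes a coefficient $b_\tau$ with $\tau\le n_0$ by at most $2|\varepsilon_t|\beta^{\tau-t}$. The total change is at most
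$$\sum_{t\ge2d}12\bar\alpha H_0\beta^{\tau-t}\le24\bar\alpha G\beta^{\tau-1}\le G\beta^\tau/8 .$$
So $P$ is a staircase, and the final pair satisfies $|[b]_{\le n_0}-H_0\zeta^{n_0}P|\le2H_0/\Gamma$.

Let $R_j=Q_j-H_j\zeta^{n_j}P$. We show that
$$|R_j|\le4^jH_j/\Gamma\qquad(1\le j\le J+1).\tag{7}$$
The final pair of stage $0$ gives
$$Z\equiv\Gamma^4\zeta^{n_2-n_0}b+\Gamma^3\zeta^{n_1-n_0}b+(1+f-f^0)b\pmod{\zeta^{n_2+1}}.$$
The last term has norm at most $3H_0(1+2\delta\Gamma^2)\le\Gamma^2H_0$. Truncating at degree $n_1<n_2-n_0$ gives $|R_1|\le3H_1/\Gamma$. Truncating at degree $n_2$ gives $|R_2|\le6H_2/\Gamma$.

**Stage $j\ge1$.** Assume (7) for $j$ and $j+1$. Since $n_{j+1}>2n_j$, we have $f^0\equiv1$ and $b^0\equiv Q_j$ modulo $\zeta^{n_j+1}$. Consequently
$$b^0f^0\equiv b^0+\Gamma\zeta^{n_{j+1}-n_j}Q_j\equiv Q_{j+1}\pmod{\zeta^{n_{j+1}+1}}.$$
As $4^j\le N$, the hypotheses of Lemma 2 hold.

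Apart from the test pulses, $b^0$ equals $R_{j+1}-\Gamma\zeta^{n_{j+1}-n_j}R_j$, which has norm at most $5\cdot4^jH_j\le NH_j$. For $j<J$, Lemma 2 therefore gives
$$|b|\le6\cdot4^jH_j,\qquad|f-\Gamma^2\zeta^{n_{j+2}-n_j}|\le2\Gamma.$$
Using $Q_{j+2}=[bf]_{\le n_{j+2}}$ and $[b]_{\le n_j}=Q_j$, we obtain
$$|R_{j+2}|\le\Gamma^2|R_j|+12\cdot4^j\,\Gamma H_j\le4^{j+2}H_{j+2}/\Gamma .$$
This proves (7).

In every stage $j\ge1$, including $j=J$, we have $|b^0|\le2\Gamma H_j$ and hence $|f-f^0|\le2\delta\Gamma^2$. The first two bounds in (6) now follow for all stages.

Finally, $f-1$ is divisible by $\zeta^{d+1}$ in stage $0$, and by $\zeta^{n_{j+1}-n_j}$ in stage $j\geq1$. The last round of the stage is at most $4\Lambda$ times this exponent. Hence
$$|[1/f]_{\le t}|\le\sum_{k=0}^{4\Lambda}(\Gamma^5/2)^k\le\Phi.\qquad∎$$

Call a level $H$ *safe* if $\bar v\le H/(\Phi\Gamma^2)$.

**Lemma 4.** *Neither the opening nor a stage raises an alarm at a safe level. If stage $J$ is completed and $H_J$ is safe, then $\sum_{k\le m}\|C_k-\hat C_k\|\le N^{-2}$.*

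*Proof.* In the opening, safety gives $\bar v\le G/\beta$. By induction,
$$|y_t|\le\tfrac98\bar\alpha G\beta^{t-1}+G/\beta\le G\beta^t/8.$$
In a stage, (4) and (6) give $|\varepsilon_t|\le\bar\alpha|[b]_{\le t-1}|+\Phi\bar v$, and $\Phi\bar v\le H$.

For the second claim, put $\tilde C=C-\hat C$ and $\mu=\max_k|\tilde C_k|$. The truncation $[C]_{\le N}$ is feasible in the convex program, so $|(\tilde CZ)_t|\le2\bar v$ for $t\le N$.

Fix $i\le d$ and $1\le k\le m$, and take the pair held before round $t=\tau_i+k$. Then
$$|(\tilde Cb)_t|=|(a\tilde CZ)_t|\le2\Phi\bar v\le2H_J .$$
Since $L_t\le2K_i$, the polynomial $[b]_{\le t-1}$ differs from $K_i\mathbf e_i\zeta^{\tau_i}$ by at most
$$NH_J+2K_i/\beta+2\delta K_i\le3\delta K_i$$
in norm. Dividing by $K_i\ge\beta H_J$ and maximizing over $i$ and $k$ yields
$$\max_{k\le m}|\tilde C_k|\le3\delta\mu+2/\beta .$$
In Case 1 the left side equals $\mu$, so it is at most $4/\beta$. In Case 2 we have $\mu\le2\bar\alpha$ and $\delta=1/(N^3\alpha)$, so it is at most $8\sqrt d/N^3$. The claim follows from $\|\tilde C_k\|\le\sqrt d\,|\tilde C_k|$ and $N\ge32dm$. ∎

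## C Proofs of Theorems 1 and 2

By the *total norm* we mean the $\ell_2$ norm of all $z_t$ so far, including those before the current epoch. By (6), until an alarm occurs in the opening or a stage of level $H$,
$$\text{total norm}\le S+4\Gamma^6H\le\Gamma^7H.\tag{8}$$

### C.1 The regulators

Regulation has level $H_J$. It raises an alarm if the total norm exceeds $\Gamma^9H_J$. If the rule below proposes a control with $\|u_t\|>\Gamma^{10}H_J$, the controller plays $0$ instead and raises an alarm.

**Case 1.** Play $u_t=-\sum_{k\le p}\hat C_kz_{t-k}$.

**Case 2.** Put $\rho=m^{-3/8}$. Fix $g_0,\dots,g_{m-1}\in\{\pm1\}^d$, extended by zero, such that for every integer $k$,
$$\text{all entries of }\ \frac1m\sum_jg_{j+k}g_j^\top-\mathbf 1_{\{k=0\}}I\ \text{ have magnitude at most }\rho.\tag{9}$$
Such signs exist. For uniformly random signs, each entry in (9) is either zero or $1/m$ times a sum of at most $m$ independent signs. By Hoeffding's inequality, (9) fails with probability at most $4md^2e^{-m^{1/4}/2}<1$.

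Number the rounds of regulation from $0$, and redefine $Z,Y,V$ accordingly, so that again $Y=CZ+V$. Set
$$K=\Gamma^8H_J,\qquad\sigma=d^{3/2}\alpha,\qquad\mathcal E=16\sigma K(md)^{1/8},$$
$$\eta_1=\frac1{112K^2(md)^{1/4}},\qquad\eta_2=\frac1{4\mathcal E^2}.$$
Below, $\|\cdot\|_r$ is the entrywise $\ell_r$ norm. The block row $\mathbf C=[C_1\ C_2\ \cdots]$ satisfies $\|\mathbf C\|_1\le\sigma$.

For $t<m$, play $u_t=Kg_t-\sum_{k=1}^t\hat C_kz_{t-k}$.

For $t\ge m$, form the stacked regressors
$$\phi_t=\big(z_{t-k}\mathbf 1_{\{0\le t-k<m\}}\big)_{k\ge1},\qquad\chi_t=\big(z_{t-k}\mathbf 1_{\{t-k\ge m\}}\big)_{k\ge1},$$
and the estimates
$$\check C_k=\mathcal T\Big(\frac1{mK}\sum_{j=0}^{m-1}y_{k+j}g_j^\top\Big)\qquad(1\le k\le t-m).$$
Here $\mathcal T(x)=\operatorname{sign}(x)\max\{|x|-\rho\sigma,0\}$ acts entrywise. These estimates use only rounds before $t$. Let
$$F_t=\sum_{i=m}^{t-1}z_i\phi_i^\top,\qquad F'_t=\sum_{i=m}^{t-1}z_i\chi_i^\top,\qquad\psi(F)=\tfrac12\|F\|_8^2,$$
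and play
$$u_t=-\sum_{k=1}^{t-m}\check C_kz_{t-k}-\eta_1\nabla\psi(F_t)\,\phi_t-\eta_2F'_t\chi_t .$$

**Lemma 5.** *If $H_J$ is safe, regulation raises no alarm.*

*Proof.* It suffices to show that the rules, run without either test, keep the total norm at most $\Gamma^9H_J$. Indeed, (1) then gives $\|u_t\|\le(1+\alpha)\Gamma^9H_J+\|w\|\le\Gamma^{10}H_J$, since $\|w\|\le H_J$ by safety.

**Case 1.** Let $x$ be the norm of the states produced during regulation. By Lemma 4 and (8), $x\le\frac12(\Gamma^7H_J+x)+\|w\|$. This gives the required bound.

**Case 2.** By (8), $\|V\|\le\|w\|+\alpha\Gamma^7H_J\le K/4$. Let $g=\sum_jg_j\zeta^j$ and $E=Z-Kg$. Modulo $\zeta^m$ we have $E\equiv(C-\hat C)Z+V$, so Lemma 4 gives
$$\|[E]_{\le m-1}\|\le N^{-2}\big(K\sqrt{md}+\|[E]_{\le m-1}\|\big)+K/4 .$$
Thus $\|[E]_{\le m-1}\|\le K$. The entries of $z_0,\dots,z_{m-1}$ are therefore at most $2K$ in magnitude, and $7\eta_1\|\phi_t\|_8^2\le\frac14$ for all $t$.

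We prove by induction that $\sum_{i=m}^t\|z_i\|^2\le\mathcal E^2$. Assume this for $t-1$, and let $\mathbf D$ be the block row $[C_k-\check C_k]_{k\le t-m}$, padded with zeros.

*The estimates are accurate.* Write $Y=KCg+(CE+V)$. By (9), the argument of $\mathcal T$ is the sum of three terms:

- the matrix $C_k$;
- a matrix with entries at most $\rho\sigma$ in magnitude;
- the matrix $\nu_k=\frac1{mK}\sum_j(CE+V)_{k+j}g_j^\top$.

Correlation with one coordinate of $g$ has squared $\ell_2$ operator norm at most the sum of its absolute autocorrelations, which is at most $m(1+2m\rho)\le3\rho m^2$. Since $\|[CE+V]_{\le t-1}\|\le2\alpha\mathcal E$, we get
$$\|(\nu_k)_{k\le t-m}\|_2\le2\sqrt{3d\rho}\,\alpha\mathcal E/K.$$
For scalars with $|x|\le\rho\sigma$, we have $|\mathcal T(c+x+\nu)-c|\le\min\{|c|,2\rho\sigma\}+|\nu|$. Hence
$$\|\mathbf D\|_2\le\sigma\sqrt{2\rho}+2\sqrt{3d\rho}\,\alpha\mathcal E/K\le60\,\alpha^2d^{17/8}m^{-1/16}\le\tfrac13 .$$

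*The learner makes small errors.* We use the standard smoothness inequality underlying [12]:
$$\psi(F+F'')\le\psi(F)+\langle\nabla\psi(F),F''\rangle+\tfrac72\|F''\|_8^2.$$
Let $\Psi_i=\eta_1\psi(F_i)+\frac{\eta_2}2\|F'_i\|_2^2$. For $m\le i\le t$ we have $\eta_2\|\chi_i\|^2\le\frac14$, and so
$$\begin{aligned}\Psi_{i+1}-\Psi_i&\le z_i^\top\big(\eta_1\nabla\psi(F_i)\phi_i+\eta_2F_i'\chi_i\big)+\tfrac14\|z_i\|^2\\&=z_i^\top(\mathbf C\phi_i+\mathbf D\chi_i+v_i-z_i)+\tfrac14\|z_i\|^2\\&\le z_i^\top(\mathbf C\phi_i+\mathbf D\chi_i)+\|v_i\|^2-\tfrac12\|z_i\|^2 .\end{aligned}$$
Summing over $i$ gives
$$\tfrac12\sum_{i=m}^t\|z_i\|^2\le\langle\mathbf C,F_{t+1}\rangle+\langle\mathbf D,F'_{t+1}\rangle-\Psi_{t+1}+\|V\|^2.$$
By the Hölder and Young inequalities,
$$\sum_{i=m}^t\|z_i\|^2\le\frac{\|\mathbf C\|_{8/7}^2}{\eta_1}+\frac{\|\mathbf D\|_2^2}{\eta_2}+2\|V\|^2\le\frac7{16}\mathcal E^2+\frac49\mathcal E^2+\frac{K^2}8\le\mathcal E^2 .$$
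This closes the induction. The total norm is at most $\Gamma^7H_J+K\sqrt{md}+K+\mathcal E\le\Gamma^9H_J$. ∎

### C.2 Accounting for restarts

We now prove both theorems. Suppose an alarm occurs at level $H$. By Lemmas 4 and 5, $H$ is not safe. The definition of $H_0$ gives $\sqrt d\,\alpha S\le H/(2\Phi\Gamma^2)$, so $\sqrt d\,\|w\|>H/(2\Phi\Gamma^2)$. It follows that
$$H\le\Phi\Gamma^3\|w\|,\qquad S\le\|w\|,\qquad\bar v\le\Gamma\|w\| .$$

Consider the state in the round of the alarm. In the opening or a stage, $\|z_t\|\le\Gamma^7H+\Phi\bar v$, by the choice of $u_t$ together with (4) and (6). In regulation, $\|z_t\|\le\Gamma^{10}H+\alpha\Gamma^9H+\|w\|$. In either case, the total norm after that round is at most
$$2\Gamma^{10}H+\Phi\Gamma\|w\|\le\Phi\Gamma^{14}\|w\| .$$

The first epoch has $S\le\|w\|$, so every epoch has $S\le\Phi\Gamma^{14}\|w\|$. After any round of an epoch that raises no alarm, the total norm is at most
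$$\Gamma^9H_J=\Phi\Gamma^{J+14}S\le\Gamma^{J+40\Lambda+28}\|w\|\le\Gamma^{J+44\Lambda}\|w\| .$$
The bound after an alarm is smaller than this, so (2) holds whenever the horizon ends. ∎

## D Proof of Theorem 3

We may assume that $m$ is large. Take all block sizes equal to $p$ and use rounds $0,\dots,m$, so $T=m+1$. Let $q_t=1$ if $p$ divides $T-t$, and $q_t=1/p$ otherwise. Then $1\le q_{\min}\le q_{\max}\le2$.

Put $s=\alpha/(8md)$ and $M=\alpha^{d\kappa(m)}$. Draw the entries of $C_1,\dots,C_m$ and $w_0,\dots,w_m$ independently from $\mathcal N(0,s^2)$, and set $C_k=0$ for $k>m$. Until the last step, we fix the controller's random seed.

Define
$$r_t^2=\min_{a(0)=1}\ \|a\|^2+\|[aZ]_{\le t}\|^2,\qquad r_{-1}=1,$$
where $a$ ranges over real scalar polynomials. A minimizer has degree at most $t$, and $1\le r_t^2\le1+\|z\|^2$. We first show that $r_t$ measures the controller's uncertainty.

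**Lemma 6.** *For $\tau\le m$, the density $\mathsf p_\tau$ of $(z_0,\dots,z_\tau)$ is at most $\prod_{t=0}^\tau(s\,r_{t-1})^{-d}$.*

*Proof.* Let $\phi_t=(z_{t-1},\dots,z_{t-m})$. The control and the regressor are determined by the past. By Gaussian linear regression, the conditional law of $z_t$ is therefore Gaussian with covariance $s^2\lambda_tI$, where
$$\lambda_t=1+\phi_t^\top\Big(I+\sum_{i<t}\phi_i\phi_i^\top\Big)^{-1}\phi_t=\min_{a_0=1}\ \sum_{j=0}^ta_j^2+\Big\|\sum_{j=0}^ta_j\phi_{t-j}\Big\|^2 .$$
The $k$th block of the last sum is $(aZ)_{t-k}$. Since $t\le m$, this gives $\lambda_t=r_{t-1}^2$. Multiplying the maxima of the conditional densities proves the claim. ∎

The second lemma gives coordinates of which all but a $1/d$ fraction are controlled by filter residuals.

**Lemma 7.** *On $\{X=(X_0,\dots,X_\tau)\in\mathbb R^{d(\tau+1)}:X_0\ne0\}$ there is a map*
$$X\mapsto(X_0,\xi_1,\dots,\xi_\tau,\omega_1,\dots,\omega_\tau),\qquad\xi_i\in\mathbb R^{d-1},\quad\omega_i\in\mathbb R,$$
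*that preserves Lebesgue measure and the Euclidean norm. It satisfies $\|\xi_i\|\le\|[aX]_{\le i}\|$ for every scalar series $a$ with $a(0)=1$.*

*Proof.* Start with $X^0=X$. Given $X^k$ of degree at most $\tau-k$, let $e=X_0^k/\|X_0^k\|$ and $\Pi=ee^\top$. Set
$$X_j^{k+1}=\Pi X_j^k+(I-\Pi)X_{j+1}^k\quad(0\le j<\tau-k),\qquad\omega_{k+1}=e^\top X^k_{\tau-k}.$$
Let $\xi_{k+1}$ be the coordinates of $(I-\Pi)X_1^k$ in an orthonormal basis of $e^\perp$, chosen measurably in $e$.

The vector $X_0^{k+1}$ is determined by $X_0^k$ and $\xi_{k+1}$, and its squared norm is $\|X_0^k\|^2+\|\xi_{k+1}\|^2$. For fixed $X_0^k$, the map
$$(X_1^k,\dots,X^k_{\tau-k})\mapsto(\xi_{k+1},X_1^{k+1},\dots,X^{k+1}_{\tau-k-1},\omega_{k+1})$$
is orthogonal. So each step applies to the remaining coordinates an orthogonal map that depends only on coordinates already extracted. This preserves the norm and, by Fubini's theorem, the measure.

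Since $(I-\Pi)X_0^k=0$, we have
$$aX^{k+1}\equiv\Pi\,aX^k+\zeta^{-1}(I-\Pi)\,aX^k\pmod{\zeta^{\tau-k}}.$$
Hence $\|[aX^{k+1}]_{\le i-k-1}\|\le\|[aX^k]_{\le i-k}\|$ for $k<i$. Iterating gives $\|\xi_i\|\le\|X_0^i\|\le\|[aX]_{\le i}\|$. ∎

The third lemma shows that if $r_t$ is small, then an early part of the trajectory is made small by one of a limited number of filters.

**Lemma 8.** *For $1\le\tau\le t\le m$, there is a fixed set $\mathcal G$ of at most $(3m^2M^{\tau/t})^\tau$ real series with constant term $1$ such that, whenever $\|z\|\le M$, some $g\in\mathcal G$ satisfies*
$$\|[gZ]_{\le\tau}\|\le9mM^{\tau/t}r_t .$$

*Proof.* Truncate $Z$ at degree $t$. Let $\varrho=M^{-1/t}$ and $\|X\|_\varrho^2=\sum_j\|X_j\|^2\varrho^{2j}$, which is the mean square of $X$ on the circle $|\zeta|=\varrho$.

Let $a=\prod_{i=1}^t(1-\lambda_i\zeta)$, with $\lambda_i\in\mathbb C$, attain $r_t$. Splitting $aZ$ at degree $t$ gives
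$$\|aZ\|_\varrho\le r_t+\varrho^t|a|\,M\le(1+\sqrt{t+1})\,r_t\le3m\,r_t .$$

Replace each $\lambda_i$ of modulus greater than $1/\varrho$ by $1/(\varrho^2\bar\lambda_i)$. On the circle, this divides the modulus of the corresponding factor by $\varrho|\lambda_i|>1$. We obtain a real polynomial $a'$ with $a'(0)=1$, whose reciprocal roots have modulus at most $1/\varrho$, and
$$\|[a'Z]_{\le\tau}\|\le\varrho^{-\tau}\|a'Z\|_\varrho\le3mM^{\tau/t}r_t .$$

The coefficients of $\log a'=\sum_{j\ge1}\ell_j\zeta^j$ satisfy $|\ell_j|\le t\varrho^{-j}\le mM^{\tau/t}$ for $j\le\tau$. Round each of these toward zero to a multiple $\ell_j'$ of $1/m$, and put $g=\exp\big(\sum_{j\le\tau}\ell'_j\zeta^j\big)$. There are at most $(3m^2M^{\tau/t})^\tau$ possible series $g$.

Modulo $\zeta^{\tau+1}$ we have $g\equiv a'\exp(\eta)$ for a polynomial $\eta$ with $|\eta|\le1$. Since $|\exp(\eta)|\le3$, the claim follows. ∎

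We now combine the three lemmas.

**A comparison density.** Let $M'=9mM^2$ and $c=2\operatorname{arsinh}M'$. Let $\mathsf q_0$ be the density of $X$ under which all scalar coordinates from Lemma 7 are independent, each with density $c^{-1}(1+x^2)^{-1/2}$ on $[-M',M']$. For $1\le\tau\le t\le m$, define
$$\mathsf q_{\tau,t}(z_0,\dots,z_\tau)=\frac1{\#\mathcal G}\sum_{g\in\mathcal G}\mathsf q_0\big([gZ]_{\le\tau}\big).$$
Each map $Z\mapsto[gZ]_{\le\tau}$ has determinant $1$, so this is a probability density. By Markov's inequality and a union bound, with probability at least $7/8$,
$$\mathsf q_{\tau,t}\le8m^2\,\mathsf p_\tau\quad\text{at the realized trajectory, for all }1\le\tau\le t\le m.\tag{10}$$

**Growth of the residual.** Suppose (10) holds and $1+\|z\|^2\le M^2$. Take $g$ from Lemma 8 and let $X=[gZ]_{\le\tau}$. Then $\|X\|\le M'$. Applying Lemma 7 with the filter $a/g$, where $a$ attains $r_i$, gives $1+\|\xi_i\|^2\le r_i^2$. Moreover,
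$$1+\|X_0\|^2=r_0^2,\qquad1+\omega_i^2\le(10mM^{\tau/t}r_t)^2.$$
Therefore
$$\mathsf q_{\tau,t}\ge c^{-d(\tau+1)}\,r_0^{-d}\,\big(30m^3M^{2\tau/t}r_t\big)^{-\tau}\prod_{i=1}^\tau r_i^{1-d}.$$
Comparing with Lemma 6 through (10), we get
$$(s/c)^{d(\tau+1)}\,r_\tau^{-d}\prod_{i=1}^\tau r_i\le8m^2\big(30m^3M^{2\tau/t}r_t\big)^\tau .$$

For large $m$ we have $c\le m^2\ln\alpha\le s$. Put
$$h_\tau=\frac1\tau\sum_{i=1}^\tau\ln r_i,\qquad D=d\ln(s/c)-\ln(240m^5).$$
Taking logarithms and using $r_\tau\le M$ yields
$$\ln r_t\ge h_\tau+D-\Big(\frac{2\tau}t+\frac d\tau\Big)\ln M\qquad(1\le\tau\le t\le m).\tag{11}$$

Let $\Lambda=\lceil\ln m\,\ln\ln m\rceil$, and suppose $d\Lambda\le\tau\le m/\Lambda$. For $t\le\tau$ we have $\ln r_t\ge0\ge h_\tau+D-2\ln M$, because $h_\tau$ and $D$ are at most $\ln M$. Averaging this bound over $t\le\tau$ together with (11) over $\tau<t\le\Lambda\tau$ gives
$$h_{\Lambda\tau}\ge h_\tau+D-\frac{3+2\ln\Lambda}\Lambda\ln M.\tag{12}$$

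All of the following estimates are uniform in $d$ and $\alpha$ as $m\to\infty$. The last term of (12) is $O(d\ln\alpha/\ln\ln m)$, and
$$D\ge d(\ln\alpha-10\ln m-\ln\ln\alpha).$$
Since $\alpha\ge m^{20}$, each application of (12) gains at least $(1-o(1))\,d\ln(\alpha/m^{10})$. Starting from $\tau=d\Lambda$, we can apply it
$$\Big\lfloor\frac{\ln(m/d)}{\ln\Lambda}\Big\rfloor-1=(1-o(1))\frac{\ln(m/d)}{\ln\ln m}$$
times. As $0\le h_\tau\le\frac12\ln(1+\|z\|^2)$, we conclude that
$$\ln(1+\|z\|^2)\ge(2-o(1))\,d\,\frac{\ln(m/d)}{\ln\ln m}\,\ln\frac\alpha{m^{10}}.\tag{13}$$
If instead $1+\|z\|^2>M^2$, then (13) holds by the choice of $M$. So (13) holds with probability at least $7/8$ for every seed.

**A fixed instance.** We have $\mathbb E\sum_k\|C_k\|\le mds=\alpha/8$ and $\mathbb E\|w\|^2=d(m+1)s^2\le\alpha^2/8$. With probability at least $5/8$, therefore, (13) holds together with $\sum_k\|C_k\|\le\alpha$ and $0<\|w\|\le\alpha$.

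Averaging over the seed, there is one instance satisfying these last two conditions on which (13) holds with probability at least $1/2$. By Lemma 1, the expected ratio on that instance is at least $\mathbb E\|z\|^2/\alpha^2$. The factor $2\alpha^2$ is absorbed by the $o(1)$ term in (13), which proves Theorem 3. ∎
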